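# When Do Time and Risk Decouple? Exact Exploration Rates of Risk-Sensitive Bayesian Agents with General Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning with general discounting lets time and risk preferences be chosen separately. We determine what these choices imply for learning. The agent places independent Dirichlet priors on a finite Markov decision process (MDP) with finitely many reward values. It exactly maximizes an optimized certainty equivalent of its discounted return, with a concave, strictly increasing utility. The true MDP has positive outcome probabilities and a unique average-optimal stationary policy.

Suppose the discount function is summable, with effective horizon $t^{\alpha+o(1)}$ and one-step discount rate $t^{-\alpha+o(1)}$, where $0<\alpha\le1$. We prove that each suboptimal action is almost surely taken $(\alpha+o(1))\log n/K$ times in $n$ steps, where $K$ is its Burnetas–Katehakis information number. This rate does not depend on the risk measure. For $d_t=(1+kt)^{-b}$ with $b>1$, every optimal policy attains the asymptotic regret lower bound, including its constant. In contrast, regret is polynomial in some MDP when $\alpha<1$, and linear in some MDP when the effective horizon is bounded.

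At $b=1$, where optimal policies are defined as limits of finite-horizon ones, time and risk no longer decouple. The mean and strictly monotone Mean-CVaR still attain the lower bound. An entropic agent facing two Bernoulli arms with uniform priors keeps the first arm that pays forever.

## 1 Introduction

A discount function plays two roles in reinforcement learning (RL). It states how the agent trades early rewards against late ones. When the environment is unknown, it also sets the price of information, because an experiment costs reward now and pays back later.

Moghimi, Coache and Ku (2026) develop the first role. They extend stock-augmented distributional RL (Pires et al., 2025) to general discount functions $d_t$ and optimized certainty equivalent (OCE) risk measures. Their guarantees concern planning in a given MDP. In the infinite horizon, they cap the one-step discount factor below one and show that smooth utilities become risk-neutral in the tail.

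The second role raises a basic question. If an agent optimizes such an objective while uncertain about the MDP, how fast does it learn, and which of its two preferences decides?

Under exponential discounting, a Bayes-optimal agent can settle on a wrong action forever (Rothschild, 1974; Brezzi and Lai, 2000). When $d_{t+1}/d_t\to1$, Hutter (2002) proved that the risk-neutral Bayes-optimal policy for a countable class of ergodic MDPs approaches the optimal normalized value. This is much weaker than the logarithmic regret that purpose-built algorithms achieve (Burnetas and Katehakis, 1997). Lattimore (2016) singled out power-law priors on the horizon as a natural way to free Bayesian index strategies from a known horizon, and left their analysis open. For a risk-neutral agent, such a prior is a power-law discount. We know of no earlier result giving the exploration rate of the exact optimizer under this discounting.

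Asymptotic risk-neutrality does not settle the effect of risk either. Its error is small relative to the remaining discount mass. The decision to explore turns on a single reward, which under power-law discounting is smaller by a factor of order $t$.

**Contributions.** Our results concern Dirichlet priors and finite MDPs with positive outcome probabilities and a unique optimal stationary policy.

First, we find the exact exploration rate of every optimal policy for summable discounts whose effective horizon and inverse discount rate grow like the same power of time (Section 4). The rate is the same for all concave, strictly increasing utilities, smooth or not. In particular, summable hyperbolic discounting yields asymptotically optimal regret with no exploration bonus, forced sampling or known horizon.

Second, we quantify the cost of discounting faster. Horizon exponent $\alpha<1$ gives worst-case regret exponent exactly $1-\alpha$. A bounded effective horizon gives linear regret in some MDP. This covers capped discounts and finite mixtures of exponentials.

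Finally, we show that the decoupling fails at ordinary hyperbolic discounting, $d_t=1/(1+kt)$ (Section 5). Limits of finite-horizon optimal policies remain asymptotically optimal when marginal utility is bounded above and away from zero. Under entropic risk they have linear regret in a two-armed bandit, however small the risk aversion.

## 2 Motivating Example

Consider two Bernoulli arms with independent uniform priors and true means $0.6$ and $0.5$. A policy with subpolynomial regret in every such bandit must pull the worse arm at least about $\log n/\mathrm{KL}(0.5\Vert0.6)\approx49.0\log n$ times (Lai and Robbins, 1985). Table 1 shows what exactly optimal agents do.

**Table 1.** Almost sure asymptotic number of pulls of the worse arm. Mean-CVaR has positive weight on the mean. The last row refers to limits of finite-horizon optimal policies.

| Discount | Mean | Mean-CVaR | Entropic risk |
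|---|---|---|---|
| $\exp(-\sqrt t)$ | $24.5\log n$ | $24.5\log n$ | $24.5\log n$ |
| $(1+kt)^{-b}$, $b>1$ | $49.0\log n$ | $49.0\log n$ | $49.0\log n$ |
| $(1+kt)^{-1}$ | $49.0\log n$ | $49.0\log n$ | keeps the first arm that pays |

In the first two rows, only the time preference matters. The agents in the first row explore half as much as the lower bound requires, and have polynomial expected regret in some bandits. In the last row, the risk preference decides whether the agent learns at all.

## 3 Stock-Augmented Control of an Unknown MDP

**Notation.** We write $\mathcal P(\mathcal Y)$ for the distributions on a finite set $\mathcal Y$, $\Vert\cdot\Vert$ for the maximum norm, and $\mathrm{KL}$ for relative entropy.

**Markov decision processes.** Let $\mathcal S$ be a finite state space and $\mathcal X$ a finite set of state-action pairs $x=(s,a)$. Every state has an action, and some state has at least two. Rewards lie in a finite set $\mathcal R\subset[0,1]$ with $|\mathcal R|\ge2$. An *outcome* is a pair $y=(r,s')\in\mathcal Y\doteq\mathcal R\times\mathcal S$.

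A *model* $p$ assigns a *row* $p_x\in\mathcal P(\mathcal Y)$ to each pair $x$. Playing $X_t=(S_t,A_t)$ produces $(R_{t+1},S_{t+1})\sim p_{X_t}$. Let $\Theta$ be the set of models with all entries positive. Policies may be randomized and history-dependent. A *rule* is a deterministic stationary policy.

For $p\in\Theta$, let $g_p$ and $h_p$ be the optimal gain and bias. For $x=(s,a)$ and $q\in\mathcal P(\mathcal Y)$, define the gaps
$$
\Delta_p(x,q)\doteq g_p+h_p(s)-\sum_{r,s'}q(r,s')\big(r+h_p(s')\big),\qquad \Delta_p(x)\doteq\Delta_p(x,p_x).
$$
The optimality equation reads $\min_a\Delta_p((s,a))=0$ for every $s$. A model $\theta\in\Theta$ is *regular* if each state has exactly one action with zero gap.

**Regret.** Let $N_n(x)$ count the plays of $x$ before time $n$. The regret in the true model $\theta$ is
$$
\mathrm{Reg}_n(\theta)\doteq ng_\theta-\mathbb E_\theta\sum_{t<n}R_{t+1}=\sum_x\Delta_\theta(x)\,\mathbb E_\theta N_n(x)+O(1).
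$$
For a suboptimal pair $x$, let
$$
K_\theta(x,\delta)\doteq\min\{\mathrm{KL}(\theta_x\Vert q):\Delta_\theta(x,q)\le\delta\},\qquad K_\theta(x)\doteq K_\theta(x,0).
$$
Since $g_\theta<\max\mathcal R$, the function $K_\theta(x,\cdot)$ is finite near zero. It is convex and first vanishes at $\Delta_\theta(x)$. It is therefore positive, continuous and strictly decreasing near zero.

A policy with subpolynomial regret in every regular model satisfies
$$
\liminf_{n\to\infty}\frac{\mathrm{Reg}_n(\theta)}{\log n}\ \ge\ \mathcal K(\theta)\doteq\sum_{x:\Delta_\theta(x)>0}\frac{\Delta_\theta(x)}{K_\theta(x)}\tag{1}
$$
at each regular $\theta$ (Burnetas and Katehakis, 1997; see Ok et al., 2018, for unknown rewards). We use (1) only as a benchmark.

**The agent.** Under the prior $\xi_0$, the rows are independent and Dirichlet, with arbitrary positive parameters. Let $\xi_t$ be the posterior at time $t$. The symbols $\mathbb P$ and $\mathbb E$ without subscripts include averaging over the prior.

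The discount function is positive and non-increasing, with $d_0=1$. Until Section 5 it is also summable. Put
$$
\hat d_t\doteq d_{t+1}/d_t,\qquad D_t\doteq\sum_{u\ge t}d_u,\qquad H_t\doteq D_t/d_t.
$$
We call $H_t$ the *effective horizon*.

Let $f:\mathbb R\to\mathbb R$ be concave and strictly increasing, and let $G=\sum_td_tR_{t+1}$. We call a policy *optimal* if it maximizes $\mathbb Ef(c_0+G)$ for some initial stock $c_0$. Such policies exist by compactness. They include every maximizer of
$$
\mathrm{OCE}_f(G)=\max_{c_0}\{-c_0+\mathbb Ef(c_0+G)\}
$$
(Ben-Tal and Teboulle, 2007). Examples are the mean, entropic risk, and Mean-CVaR with positive weight on the mean. Pure CVaR is excluded because its utility has a flat part.

We keep the stock $C_t\doteq c_0+\sum_{u<t}d_uR_{u+1}$ in time-zero units. For a policy $\rho$ started in state $s$ at time $t$, define
$$
J^\rho_{p,t}(s,c)\doteq\mathbb E^\rho_pf\Big(c+\sum_{u\ge t}d_uR_{u+1}\Big),\qquad V_t(s,c,\xi)\doteq\max_\rho\int J^\rho_{p,t}(s,c)\,\xi(dp).
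$$
After any history of positive probability, an optimal policy attains $V_t(S_t,C_t,\xi_t)$.

## 4 Learning under General Discounting

**Definition 4.1 (Horizon Exponent).** A summable discount function has *horizon exponent* $\alpha\in(0,1]$ if $H_t=t^{\alpha+o(1)}$ and $1-\hat d_t=t^{-\alpha+o(1)}$.

For $k>0$, the discount $(1+kt)^{-b}$ with $b>1$ has exponent one. The discount $\exp(-kt^{1-\alpha})$ with $0<\alpha<1$ has exponent $\alpha$.

We study an optimal policy by comparing it with modifications of itself. For a rule $\pi$, put
$$
\Gamma_\pi(p)\doteq\frac1{\min_{s,y}p_{s,\pi(s)}(y)},\qquad Z_t\doteq\sum_{u\ge t}d_u\mathbf 1\{A_u\ne\pi(S_u)\}.
$$
When $\Gamma_\pi(p)<\infty$, let $g^\pi_p$ and $h^\pi_p$ be the gain and bias of $\pi$, and set
$$
\psi_p(s,y)\doteq g_p^\pi+h_p^\pi(s)-r-h_p^\pi(s'),\qquad y=(r,s').
$$
Let $O_\pi$ be the set of models with $\Gamma_\pi(p)<\infty$ and $\sum_yp_{s,a}(y)\psi_p(s,y)>0$ whenever $a\neq\pi(s)$. This set is relatively open in $\mathcal P(\mathcal Y)^{\mathcal X}$. Its members in $\Theta$ are exactly the regular models with optimal rule $\pi$.

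The first lemma says that an optimal agent cannot neglect any region of models (proof in Appendix D.1). The second says when it stops testing an action (proof in Appendix D.2).

**Lemma 4.2 (Local Regret).** *Fix a rule $\pi$, a compact set $B\subset O_\pi$ and $\Gamma<\infty$. Let $\xi$ be a distribution on $\Theta$ with $\int\Gamma_\nu\,d\xi\le\Gamma$ for some rule $\nu$. If $t$ is large and $\rho$ attains $V_t(s,c,\xi)$, then, uniformly in $\xi$,*
$$
\int_B\mathbb E_p^\rho Z_t\,\xi(dp)=O(d_t\log t).
$$

**Lemma 4.3 (End of Exploration).** *Fix a rule $\pi$, a pair $x=(s,a)$ with $a\ne\pi(s)$, a compact set $B\subset O_\pi$ and $\varepsilon>0$. If $t$ is large, $S_t=s$, and*
$$
\int_{B^c}\Gamma_\pi\,d\xi_t\le t^{-3\alpha/4},\qquad \xi_t\{p:\Delta_p(x)=0\}\le t^{-\alpha-\varepsilon},\tag{2}
$$
*then no policy that begins with $a$ attains $V_t(s,C_t,\xi_t)$.*

The two lemmas meet at a posterior probability of about $1/H_t$. This gives the main result (proof in Appendix E).

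**Theorem 4.4 (Exploration Law).** *Let $d$ have horizon exponent $\alpha$, and let $f$ be concave and strictly increasing. Every optimal policy has the following properties.*

*(a) For every regular $\theta$ and every suboptimal pair $x$,*
$$
\frac{N_n(x)}{\log n}\longrightarrow\frac{\alpha}{K_\theta(x)}\qquad\mathbb P_\theta\text{-almost surely}.
$$

*(b) If $\alpha=1$, then $\mathrm{Reg}_n(\theta)/\log n\to\mathcal K(\theta)$ for every regular $\theta$.*

*(c) If $\alpha<1$, then $\mathrm{Reg}_n(\theta)\le n^{1-\alpha+o(1)}$ for every regular $\theta$. For each $\varepsilon\in(0,1-\alpha)$, some regular $\theta'$ has $\mathrm{Reg}_n(\theta')\ge n^{1-\alpha-\varepsilon}$ for all large $n$.*

**Remark 4.5 (Decoupling).** Part (a) reads $N_n(x)\sim\log H_n/K_\theta(x)$. The numerator depends only on the time preference, and the denominator only on the environment. The utility, the initial stock and the prior parameters affect lower-order terms only.

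When the effective horizon does not grow, learning fails (proof in Appendix F.1).

**Proposition 4.6 (Bounded Horizons).** *If $\sup_tH_t<\infty$ and $f$ is concave and strictly increasing, then every optimal policy has $\liminf_n\mathrm{Reg}_n(\theta)/n>0$ for some regular $\theta$.*

This applies whenever $\sup_t\hat d_t<1$, as in the capped and multi-horizon constructions of Moghimi et al. (2026). Those constructions were designed for planning. When the model is unknown, capping a summable hyperbolic discount at any level below one changes optimal logarithmic regret into linear regret.

## 5 Extension to Ordinary Hyperbolic Discounting

For $d_t=1/(1+kt)$, the total return diverges. We therefore maximize $\mathbb Ef(c_0+\sum_{t<T}d_tR_{t+1})$, with $c_0$ allowed to depend on $T$. A policy is *limit-optimal* if its action probabilities are pointwise limits of those of such maximizers along a sequence $T\to\infty$. Limit-optimal policies exist by compactness.

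For bounded marginal utility, the exploration law survives (proof in Appendix E).

**Theorem 5.1 (Bounded Marginal Utility).** *Let $d_t=1/(1+kt)$ with $k>0$. Let $f$ be concave with all slopes in some interval $[m,L]\subset(0,\infty)$. Then every limit-optimal policy satisfies parts (a) and (b) of Theorem 4.4 with $\alpha=1$.*

For entropic risk it does not (proof in Appendix F.2).

**Theorem 5.2 (Entropic Lock-In).** *Let $d_t=1/(1+kt)$ and $f(z)=(1-e^{-\beta z})/\beta$, with $k,\beta>0$. In the two-armed Bernoulli bandit with independent uniform priors, every limit-optimal policy keeps forever the first arm that yields a success. Consequently, for any distinct $\theta_1,\theta_2\in(0,1)$, its regret is linear for at least one of the mean vectors $(\theta_1,\theta_2)$ and $(\theta_2,\theta_1)$.*

The cause is uncertainty about the model. Entropic risk weights a model by roughly $\exp(-\beta g_p\sum_{t<T}d_t)$. When the sum diverges, the weight concentrates on models in which both arms almost never pay. In those models failures carry almost no information, so a single success decides the choice. For a summable discount, the same reweighting is bounded.

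## 6 Conclusion

For the summable discounts and finite MDPs studied here, the exploration rate of an exactly optimal Bayesian agent is set by its effective horizon and is independent of its risk measure. This gives a statistical reason for hyperbolic discounting: with $b>1$, it values information at exactly the rate that the regret lower bound requires. At $b=1$, the conclusion depends on the risk measure.

The results are asymptotic and do not provide an efficient planner. They do not cover ties between optimal actions, true models with zero transition probabilities, dependent priors, or pure CVaR.

## Appendix A. Related Work

**General Discounting and Learning.** Berry and Fristedt (1985) study Bayesian bandits with general discount sequences. Hutter (2002) is the closest predecessor of Theorem 4.4. Leike et al. (2016) obtain sublinear regret for Thompson sampling under general discounting and a recoverability condition. Proposition 4.6 adapts the incomplete-learning phenomenon of Rothschild (1974) and Brezzi and Lai (2000) to our setting.

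**Frequentist Regret of Bayesian Policies.** Kaufmann (2018) proves asymptotic optimality of Bayesian index policies. Lattimore (2016) proves logarithmic regret, without the sharp constant, for the exact finite-horizon Bayes policy with two Gaussian arms. Our use of inverse posterior probabilities follows Agrawal and Goyal (2013). The alternative models and change of measure in Appendix E follow Lai and Robbins (1985) and Burnetas and Katehakis (1997). The coarse learner in Lemma B.2 is the usual explore-then-commit policy, as in Hutter (2002).

**Risk-Sensitive RL.** Stock augmentation for CVaR goes back to Bäuerle and Ott (2011). Rigter et al. (2021) optimize CVaR under model uncertainty. For known models, the risk-neutral tail of discounted entropic control is studied by Jaquette (1976), Hau et al. (2023) and Bäuerle et al. (2026). Lemma C.1 is a form of asymptotic risk-neutrality that is accurate at the scale of one reward and allows kinks.

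## Appendix B. Preliminary Estimates

### B.1 Conventions

We prove Theorems 4.4 and 5.1 together, and establish Lemmas 4.2 and 4.3 in both cases.

- In the *summable case*, set $T=\infty$ and $d_T=0$. Extend $f$ linearly outside $[c_0,c_0+D_0]$, which does not change the problem.
- In the *hyperbolic case*, set $\alpha=1$. Returns, $D_t$ and $Z_t$ are cut at the finite horizon $T$. "For large $t$" means for all $t\ge t_0$ and all $T\ge T_0(t)$.

In both cases $f$ is concave with slopes in some $[m,L]\subset(0,\infty)$. We write $\lesssim$ for inequality up to a constant, and $\kappa$ for a positive constant that may change between occurrences. Constants do not depend on the time, state, stock, policy or $T$.

For large $t$, define
$$
\ell_t\doteq\Big\lfloor\min\Big\{t,\ \tfrac12\inf_{u\ge t}(1-\hat d_u)^{-1}\Big\}\Big\rfloor=t^{\alpha+o(1)}.
$$
This sequence is non-decreasing, and
$$
d_u-d_{u+j}\le\frac{j\,d_u}{2\ell_t}\qquad(u\ge t,\ j\ge0).\tag{3}
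$$
In particular, $d_u\ge d_t/2$ for $t\le u\le t+\ell_t$. We call $[t,t+\ell_t)$ the *window* at $t$.

Put $\bar t\doteq t^4$, $\bar D_t\doteq\sum_{t\le u<\bar t}d_u$ and $e_t\doteq\sum_{u=t}^\infty d_uu^{-0.3\alpha}$. Then
$$
\bar D_t\le d_t\,t^{\alpha+o(1)},\qquad e_t\le d_t\,t^{0.7\alpha+o(1)},\qquad e_{\bar t}=o(d_t).\tag{4}
$$
In the summable case, use $e_u\le u^{-0.3\alpha}D_t$ for $u\ge t$. In the hyperbolic case, use $\bar D_t\lesssim\log t$ and $e_t\lesssim t^{-0.3}$.

We will use three elementary facts.

*Span.* For any rule $\nu$, we have $\max h_p-\min h_p\le\Gamma_\nu(p)$. To see this, evaluate $\Delta_p((s,\nu(s)))\ge0$ at a state minimizing $h_p$. Likewise, the span of $h^\pi_p$ is at most $\Gamma_\pi(p)$.

*Pauses.* Inserting $\sigma$ rewards in front of a reward sequence starting at time $t$ changes its discounted sum by at most $\sigma d_t$. Indeed, the inserted amount and the loss from the delay both lie in $[0,\sigma d_t]$.

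*Surveys.* An *$n$-survey along $\nu$* repeats the following $n$ times for each pair $(s,a)$: follow $\nu$ until $s$, play $a$, and record the outcome. It then follows $\nu$ back to its starting state. The recorded outcomes are independent samples of the rows. The expected duration is $O(n\Gamma_\nu(p))$.

### B.2 Posterior Bounds

Under $\mathbb P_\theta$, draw an independent i.i.d. sequence of outcomes for each pair in advance. Let $\hat q_{x,n}$ and $\xi_{x,n}$ be the empirical law and posterior of row $x$ after its first $n$ outcomes. We write $\mathrm{poly}(n)$ for a bound of the form $A(n+1)^A$ with $A$ constant.

**Lemma B.1.** *Fix $\theta\in\Theta$ and $\delta\in(0,1/2]$.*

*(i) For every Borel set $U$, $\xi_{x,n}(U)\le\mathrm{poly}(n)\exp(-n\inf_{q\in U}\mathrm{KL}(\hat q_{x,n}\Vert q))$.*

*(ii) For every $q$, $\xi_{x,n}\{\Vert p_x-q\Vert\le\delta\}\ge\exp(-n\,\mathrm{KL}(\hat q_{x,n}\Vert q))/\mathrm{poly}(n)$.*

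*(iii) For every policy and event $E$ determined by time $t$, $\mathbb P_\theta(E)\le\mathrm{poly}(t)\,\mathbb P(E)$.*

*(iv) The variable $\Lambda_\delta\doteq\prod_x\sup_n\xi_{x,n}\{\Vert p_x-\theta_x\Vert\le\delta\}^{-1}$ satisfies $\mathbb E_\theta\Lambda_\delta^{1+\delta/2}<\infty$.*

*(v) If every row used by $\nu$ has sufficiently many samples, with empirical frequencies at least half the true ones, then $\int\Gamma_\nu^{100}\,d\xi_t\lesssim1$.*

*Proof.* Let $\eta=\delta/(n+1)$ and $U_q=\{(1-\eta)q+\eta v:v\in\mathcal P(\mathcal Y)\}$. On $U_q$, the likelihood of $n$ samples is at least $(1-\eta)^n\ge1/2$ times its value at $q$. The prior mass of $U_q$ is at least $1/\mathrm{poly}(n)$, as one sees by restricting to $v$ with all entries at least $1/(2|\mathcal Y|)$.

The marginal likelihood therefore lies between the maximum likelihood divided by $\mathrm{poly}(n)$ and the maximum likelihood itself. Bayes' formula gives (i) and (ii). Multiplying over rows gives (iii).

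For (iv), the factors are independent, so consider one row and put $\gamma=\delta/2$. When $\Vert\hat q_{x,n}-\theta_x\Vert\le\gamma$, the posterior mass in question is bounded below by a constant. This follows from (i) and Pinsker's inequality for large $n$, and there are finitely many cases for small $n$.

Otherwise, apply (ii) with radius $\gamma$ at $q=(1-\gamma)\theta_x+\gamma\hat q_{x,n}$. By convexity, the inverse mass is at most $\mathrm{poly}(n)e^{n(1-\gamma)I}$, where $I=\mathrm{KL}(\hat q_{x,n}\Vert\theta_x)\ge2\gamma^2$. There are $\mathrm{poly}(n)$ possible empirical laws, and each has probability at most $e^{-nI}$. These cases contribute at most $\sum_n\mathrm{poly}(n)e^{-2\gamma^4n}<\infty$ to the moment of order $1+\gamma$.

For (v), a Dirichlet coordinate with parameter $a>j$ and total parameter $A$ has $j$-th inverse moment $\prod_{i=1}^j(A-i)/(a-i)$. ∎

### B.3 A Coarse Learner

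**Lemma B.2.** *Let $\nu$ be a rule and $t$ large. For every $p\in\Theta$ and every policy $\rho$,*
$$
J^\rho_{p,t}(s,c)\le f(c+g_pD_t)-m\,\mathbb E_p^\rho\sum_{t\le u<T}d_u\Delta_p(X_u)+O(\Gamma_\nu(p)e_t).\tag{5}
$$
*There is a policy $\lambda_\nu$, not depending on $p$, such that*
$$
J^{\lambda_\nu}_{p,t}(s,c)\ge f(c+g_pD_t)-O(\Gamma_\nu(p)e_t).\tag{6}
$$
*Inequality (6) also holds for an optimal rule of $p$. The implied constants do not depend on $p$.*

*Proof.* Write $\Gamma=\Gamma_\nu(p)$, and partition the times from $t$ onward into consecutive windows. For the window at $v$, we have $d_v\ell_v^{2/3}\lesssim\sum_ud_uu^{-0.3\alpha}$, where the sum runs over that window. The terms $d_v\ell_v^{2/3}$ thus add up to $O(e_t)$.

The variable $R_{u+1}-g_p+\Delta_p(X_u)$ equals $h_p(S_u)-h_p(S_{u+1})$ plus a martingale difference of size $O(\Gamma)$. By summation by parts and orthogonality, its discounted sum over a window, or an initial part of one, has $L^1$ norm $O(\Gamma d_v\sqrt{\ell_v})$. Hence
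$$
\mathbb E_p^\rho\Big|\sum_{t\le u<T}d_u\big(R_{u+1}-g_p+\Delta_p(X_u)\big)\Big|\lesssim\Gamma e_t.
$$
This proves (5). It also proves (6) for any policy whose gaps have expected sum $O(\Gamma\ell_v^{2/3})$ in each window.

To construct such a policy, begin each window with an $n$-survey along $\nu$, where $n=\lceil\ell_v^{2/3}\rceil$. Abandon the survey if the window ends. Otherwise, form the add-one estimate $\hat p\in\Theta$ and follow an optimal rule of $\hat p$ for the rest of the window.

The error $\eta=\Vert\hat p-p\Vert$ of a full survey has mean $O(n^{-1/2})$. If $\eta\le1/(2\Gamma)$, then $h_{\hat p}$ has span at most $2\Gamma$. In that case $(g_{\hat p},h_{\hat p})$ solves the optimality equation of $p$ up to $O(\Gamma\eta)$, and the chosen rule attains it up to the same error. The expected shortfall from $g_p$ after the survey is then $O(\Gamma\eta\ell_v+\Gamma)$. If $\eta>1/(2\Gamma)$, this bound is trivial. The expected sum of gaps is therefore $O(\Gamma n+\Gamma\ell_v/\sqrt n)$, as required. ∎

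## Appendix C. Risk-Neutrality at the Scale of One Reward

Fix a rule $\pi$, a state $s$, an outcome $y=(r,s')$, and a policy $\rho$ that starts in $s'$ at time $t+1$. The *detour policy* $\pi\rho$ starts in $s$ at time $t$. It follows $\pi$ for at least one step and until it reaches $s'$. It then runs $\rho$ from its beginning, ignoring the elapsed time and the observations made. Put
$$
\mathcal D\doteq J^{\pi\rho}_{p,t}(s,c)-J^\rho_{p,t+1}(s',c+d_tr).
$$

**Lemma C.1 (Detour).** *For every $p\in\Theta$, $|\mathcal D|\le Ld_t\Gamma_\pi(p)$. Now fix $\Gamma<\infty$. If $\Gamma_\pi(p)\le\Gamma$ and $t$ is large, there is $w\in[m,L]$ such that*
$$
|\mathcal D-d_t\,w\,\psi_p(s,y)|\lesssim d_t\,\zeta^{1/4},\qquad \zeta\doteq\frac{1+\mathbb E_p^\rho Z_{t+1}/d_t}{\sqrt{\ell_t}}.
$$
*The number $w$ does not depend on $y$ or $\rho$. It depends on $p$ only through the rows used by $\pi$.*

*Proof.* All expectations in this proof are under $p$. Write $\ell=\ell_t$ and $g=g_p^\pi$. Let the detour last $\tau$ steps, with rewards $R'_0,\dots,R'_{\tau-1}$. Let $U_1,U_2,\dots$ be the rewards of an independent run of $\rho$. The two total outcomes, cut at time $T$, are
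$$
G=c+d_tr+\sum_{j\ge1}d_{t+j}U_j,\qquad G'=c+\sum_{i<\tau}d_{t+i}R'_i+\sum_{j\ge1}d_{t+j+\tau-1}U_j.
$$
They satisfy $|G'-G|\le\tau d_t$. Moreover, $\tau$ is dominated by a geometric variable of mean $\Gamma_\pi(p)$. This proves the first claim, and the second when $\zeta>1$. Assume $\zeta\le1$.

**Step 1 – Coupling with $\pi$.** Run $\pi$ from $s$ at time $t+1$, independently of the detour. Let its rewards be $\bar U_j$, and put $\bar G=c+\sum_jd_{t+j}\bar U_j$. At each step, couple its outcome maximally with that of $\rho$.

Let $\epsilon_j$ be the probability that the $j$-th outcomes differ, and set $\epsilon_0=1$. Then
$$
\epsilon_j\le\mathbb P_p(\rho\text{ deviates from }\pi\text{ at step }j)+(1-1/\Gamma)\epsilon_{j-1}.
$$
Multiplying by $d_{t+j}$ and summing gives
$$
\sum_jd_{t+j}\epsilon_j\lesssim d_t\zeta\sqrt\ell,\qquad \mathbb E_p|G-\bar G|+\mathbb E_p|G'-\bar G|\lesssim d_t\zeta\sqrt\ell.\tag{7}
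$$

**Step 2 – The Change in Return.** Put $a_j=d_{t+j}-d_{t+j+\tau-1}$. Centering all rewards at $g$ gives
$$
G'-G=\sum_{i<\tau}d_{t+i}(R_i'-g)-d_t(r-g)-\sum_{1\le j<T-t}a_j(U_j-g)+O(\tau d_T).
$$
By our convention on $T$, we may assume $d_T\le d_t/\ell$. By (3), $0\le a_j\le\tau d_{t+j}/\ell$. Also $\sum_ja_j\le\tau d_t$, so $\sum_ja_j^2\le\tau^2d_t^2/\ell$.

By (7), replacing $U_j$ by $\bar U_j$ costs $O(d_t\zeta)$ in $L^1$. The chain of $\pi$ mixes geometrically, so $|\mathbb E_p(\bar U_i-g)(\bar U_j-g)|\lesssim(1-1/\Gamma)^{|i-j|}$. Conditioning on $\tau$ shows that $\sum_ja_j(\bar U_j-g)$ has $L^2$ norm $O(d_t/\sqrt\ell)$. Finally, replacing $d_{t+i}$ by $d_t$ in the first sum costs at most $\tau^2d_t/\ell$. Thus
$$
\mathbb E_p|G'-G-d_tY|\lesssim d_t\zeta,\qquad Y\doteq\sum_{i<\tau}(R'_i-g)+g-r.\tag{8}
$$
Optional stopping in the Poisson equation of $\pi$ gives $\mathbb E_pY=\psi_p(s,y)$.

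**Step 3 – Freezing the Marginal Utility.** Let $f'$ be the right derivative of $f$, and put $w=\mathbb E_pf'(\bar G)$. Write $f(G')-f(G)=W(G'-G)$, where $W$ is the slope of the chord, or $f'(G)$ if $G'=G$.

Let $\eta=d_t\sqrt{\zeta\ell}\ge d_t$. By (7), both $G$ and $G'$ lie within $\eta$ of $\bar G$ except with probability $O(\sqrt\zeta)$. When they do, concavity gives
$$
|W-f'(\bar G)|\le f'(\bar G-\eta)-f'(\bar G+\eta).
$$
Integrating against the measure $-df'$ bounds the mean of the right side by $L\sup_z\mathbb P_p(|\bar G-z|\le\eta)$.

Condition on the states of the $\pi$-chain and on its rewards after the first $\ell$. The first $\ell$ rewards are then independent, with variances bounded below and weights in $[d_t/2,d_t]$. The Berry–Esseen theorem bounds the supremum by $O(\eta/(d_t\sqrt\ell))=O(\sqrt\zeta)$.

Slopes are bounded, so $\mathbb E_p|W-f'(\bar G)|^2\lesssim\sqrt\zeta$. By Cauchy–Schwarz,
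$$
\mathcal D=\mathbb E_p[f'(\bar G)(G'-G)]+O(d_t\zeta^{1/4}).
$$
Now apply (8) and the independence of $Y$ and $\bar G$. ∎

**Corollary C.2.** *Fix a compact set $B\subset O_\pi$. For large $t$, every $p\in B\cap\Theta$ and every policy $\rho$,*
$$
J^\pi_{p,t}(s,c)-J^\rho_{p,t}(s,c)\ge\kappa\,\mathbb E^\rho_pZ_t-O(e_{\bar t}).
$$

*Proof.* Apply Lemma C.1 at a time $u\in[t,\bar t)$ with continuation $\pi$, so that the detour policy is $\pi$ itself. Averaging over $y\sim p_{s,a}$ gives
$$
J^\pi_{p,u}(s,c)-\sum_yp_{s,a}(y)J^\pi_{p,u+1}(s',c+d_ur)\ge d_u\big(m\Delta_p((s,a))-o(1)\big).
$$
For $a\ne\pi(s)$, this is at least $\kappa d_u$ by compactness of $B$. For $a=\pi(s)$, the left side is zero. Sum along a run of $\rho$ up to time $\bar t$, and compare the two continuations from $\bar t$ using (5) and (6). ∎

## Appendix D. Proofs of the Comparison Lemmas

### D.1 Local Regret

*Proof of Lemma 4.2.* Choose $\delta>0$ so that the closed $2\delta$-neighborhood $B'$ of $B$ lies in $O_\pi$. Let $\rho^+$ follow $\pi$ until $\bar t$ and $\lambda_\nu$ afterwards. By Corollary C.2 and Lemma B.2,
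$$
J^{\rho^+}_{p,t}-J^\rho_{p,t}\ \ge\ -O(\Gamma_\nu(p)e_{\bar t})+\begin{cases}\kappa\,\mathbb E_p^\rho Z_t,&p\in B',\\-L\bar D_t,&p\notin B'.\end{cases}\tag{9}
$$

We construct a competitor to $\rho$. It first runs an $n$-survey along $\nu$. By Hoeffding's inequality, some $n=O(\log t)$ makes the empirical model $\delta$-accurate with probability at least $1-t^{-2}$. If the empirical model lies within $\delta$ of $B$, the competitor runs $\rho^+$. Otherwise it runs $\rho$. Either policy is run from its beginning and ignores the survey.

Let $\chi(p)$ be the probability of choosing $\rho^+$. Then $\chi\ge1/2$ on $B$, and $\chi\le t^{-2}$ outside $B'$. By the pause bound, the competitor's value under $p$ is at least
$$
\chi(p)J^{\rho^+}_{p,t}+(1-\chi(p))J^\rho_{p,t}-O(d_t\Gamma_\nu(p)\log t).
$$
Optimality of $\rho$ gives $\int\chi(p)(J^{\rho^+}_{p,t}-J^\rho_{p,t})\,\xi(dp)\lesssim d_t\log t$. Insert (9), and note that $e_{\bar t}+t^{-2}\bar D_t=o(d_t)$ by (4). ∎

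### D.2 End of Exploration

*Proof of Lemma 4.3.* Let $V^-$ and $g_p^-$ be the value and optimal gain in the *reduced MDP*, from which $x$ is removed. They depend only on the other rows. Lemmas B.2, C.1 and 4.2 apply to this MDP, since their proofs do not require any state to have two actions. The projection $B^-$ of $B$ onto the other rows is a compact subset of its set $O_\pi$.

Take any policy that begins with $a$, and draw $p$ from $\xi_t$. All expectations below refer to this law. The process
$$
Q_u\doteq\int_{B^c}\Gamma_\pi\,d\xi_u
$$
is a non-negative martingale. For a small constant $\delta\in(0,1)$, let $\sigma$ be the first time that $Q_u>\delta$, capped at $\bar t$. By (2) and the maximal inequality, $\sigma>t$ and $\mathbb P(\sigma<\bar t)\le t^{-3\alpha/4}/\delta$.

**Step 1 – Playing $x$ Lowers the Reduced Value.** Let $u<\sigma$. Then $\xi_u(B^c)\le\delta$ and $\int\Gamma_\pi\,d\xi_u\le\max_B\Gamma_\pi+1$.

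For each $y=(r,s')$, let $\rho_y$ attain $V^-_{u+1}(s',c+d_ur,\xi_u)$. Lemma 4.2 and Jensen's inequality show that its parameter $\zeta$ in Lemma C.1 satisfies
$$
\int_{B^-}\zeta^{1/4}\,d\xi_u\lesssim(\log u/\sqrt{\ell_u})^{1/4}=o(1).
$$
The detour policy $\pi\rho_y$ avoids $x$. Use the second bound of Lemma C.1 on $B^-$ and the first bound elsewhere. This gives
$$
V_u^-(s,c,\xi_u)-V^-_{u+1}(s',c+d_ur,\xi_u)\ge d_u\Big(\int_{B^-}w\,\psi_p(s,y)\,d\xi_u-L\delta-o(1)\Big).
$$

Average over the predictive law $\int p_x(y)\,d\xi_u$ of the outcome of $x$. Under $\xi_u$, the row $p_x$ is independent of the other rows, which determine $w$, $\psi_p$ and membership in $B^-$. The averaged integral is therefore
$$
\int_{B^-\times\mathcal P(\mathcal Y)}w\sum_yp_x(y)\psi_p(s,y)\,d\xi_u\ \ge\ \kappa(1-\delta)-O(\delta).
$$

Playing $x$ does not change the posterior of the other rows. Hence, for small $\delta$, it lowers $V^-$ by at least $\kappa d_u$ in conditional mean. No other action raises $V^-$ in conditional mean, by the Bellman inequality. Consequently,
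$$
\mathbb EV_\sigma^-(S_\sigma,C_\sigma,\xi_\sigma)\le V_t^-(s,C_t,\xi_t)-\kappa d_t.\tag{10}
$$

**Step 2 – Comparing the Full and Reduced Values.** Let $F=\{p:\Delta_p(x)=0\}$. Outside $F$, the pair $(g_p,h_p)$ solves the reduced optimality equation, so $g_p=g_p^-$. Put
$$
\phi(p)\doteq f(C_t+g_pD_{\bar t})-f(C_t+g_p^-D_{\bar t}).
$$
For $t\le u\le\bar t$, we then have
$$
\big|f(C_u+g_pD_u)-f(C_u+g_p^-D_u)-\phi(p)\big|\le L\bar D_t\mathbf 1_F(p).\tag{11}
$$
By (2) and (4), $\bar D_t\,\xi_t(F)=o(d_t)$.

At time $\sigma$, apply (5) in the full MDP and (6) in the reduced MDP, both with $\nu=\pi$. Their errors satisfy
$$
\mathbb E\Big[e_\sigma\int\Gamma_\pi\,d\xi_\sigma\Big]\lesssim e_{\bar t}+e_t\big(\mathbb P(\sigma<\bar t)+\mathbb EQ_\sigma\big)=o(d_t),
$$
again by (2) and (4). Now (11) and optional stopping for the posterior give
$$
\mathbb E[V_\sigma-V_\sigma^-]\le\int\phi\,d\xi_t+o(d_t).\tag{12}
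$$

For a bound in the other direction, follow a policy attaining $V_t^-$ until $\bar t$, and then use $\lambda_\pi$ in the full MDP. At time $\bar t$, apply (6) in the full MDP, (5) in the reduced MDP, and (11). This yields
$$
V_t\ge V_t^-+\int\phi\,d\xi_t-o(d_t).\tag{13}
$$

The policy that begins with $a$ has value at most $\mathbb EV_\sigma$. By (10), (12) and (13), this is at most $V_t-\kappa d_t+o(d_t)<V_t$. ∎

## Appendix E. Proof of the Exploration Law

Fix an optimal or limit-optimal policy. In the latter case, a history of positive probability also has positive probability under all sufficiently late approximating policies. The conclusion of Lemma 4.2, restricted to one window, therefore passes to the limit. So does the exclusion of an action by Lemma 4.3.

Under $\theta\in\Theta$, each step enters any given state with probability bounded below. By Azuma's inequality, a given stretch of $j$ steps contains at least $\kappa j$ visits to every state, except with probability $O(e^{-\kappa j})$. We call this the *visit bound*.

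**Lemma E.1 (Window Bound).** *Fix $\theta\in\Theta$, any rule $\pi$ and a compact set $B\subset O_\pi$. For large $t$, with $\mathbb P_\theta$-probability at least $1-t^{-3}$,*
$$
\sum_{t\le u<t+\ell_t}\xi_u(B)\,\mathbf 1\{A_u\ne\pi(S_u)\}\lesssim\log^2t.
$$

*Proof.* Call time $u$ *safe* if $\int\Gamma_\nu\,d\xi_u\le\Gamma$ for some rule $\nu$, where $\Gamma$ is a large constant. By the visit bound, each state has an action with at least $\kappa t$ samples at time $t$. Hoeffding's inequality and Lemma B.1(v) then show that all times $u\ge t$ are safe, except with $\mathbb P_\theta$-probability $O(e^{-\kappa t})$.

Let $Y_u\in[0,1]$ be the $u$-th summand multiplied by the indicator that $u$ is safe. Work under $\mathbb P$, and let $\mathcal F_u$ be the history before $A_u$. Given $\mathcal F_u$, the action is independent of $p$. Thus $\xi_u(B)$ may be replaced by $\mathbf 1_B(p)$ in expectations conditioned on the history at any time up to $u$.

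For $v$ in the window, apply Lemma 4.2 at the first safe time from $v$ onward. Discounts within the window differ by a factor of at most two, so
$$
\mathbb E\Big[\sum_{v\le u<t+\ell_t}Y_u\ \Big|\ \mathcal F_v\Big]\le M,\qquad M=O(\log t).
$$
Apply Markov's inequality each time the partial sum passes a multiple of $2M+1$. This gives
$$
\mathbb P\Big(\sum_uY_u\ge j(2M+1)\Big)\le2^{-j}.
$$
Take $j$ to be a large multiple of $\log t$, and transfer the bound to $\mathbb P_\theta$ by Lemma B.1(iii). ∎

*Proof of Theorems 4.4 and 5.1.* Let $\theta$ be regular with optimal rule $\pi$. We drop the subscript from $K_\theta$.

**Step 1 – A Coarse Regret Bound.** Let $M_n$ count the deviations from $\pi$ before time $n$. Let $B\subset O_\pi$ be a closed ball of small radius $\delta_0$ around $\theta$. Then $\xi_u(B)\ge1/\Lambda_{\delta_0}$ for all $u$.

By Lemmas E.1 and B.1(iv), the number of deviations in the window at $t$ has norm $O(\log^2t)$ in $L^{1+\delta_0/2}(\mathbb P_\theta)$. Apart from a fixed initial segment, the times before $n$ are covered by $n^{1-\alpha+o(1)}$ windows. Therefore
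$$
\Vert M_n\Vert_{L^{1+\delta_0/2}(\mathbb P_\theta)}\le n^{1-\alpha+o(1)}.\tag{14}
$$
This proves the upper bound in (c). Together with the visit bound, it also shows that every optimal pair has at least $\kappa t$ samples at time $t$, except with probability $O(t^{-\kappa})$.

**Step 2 – Alternative Models.** Fix a suboptimal pair $x=(s,a)$. Let $\pi'$ agree with $\pi$ except that $\pi'(s)=a$. For small $\delta>0$, let $q$ attain $K(x,-\delta)$. Then $\Delta_\theta(x,q)=-\delta$, and the entries of $q$ are bounded below uniformly in $\delta$. Let $\theta'$ be $\theta$ with row $x$ replaced by $q$.

We claim that $\theta'\in O_{\pi'}$. The gain and suitably normalized bias of $\pi'$ in $\theta'$ are within $O(\delta)$ of $(g_\theta,h_\theta)$. So all pairs used by neither rule keep positive gaps. In $\theta'$, the gain of $\pi'$ exceeds that of $\pi$ by $\delta$ times the stationary mass of $s$ under $\pi'$. The same difference equals the gap of $(s,\pi(s))$ relative to $\pi'$, times the stationary mass of $s$ under $\pi$. That gap is therefore positive too, which proves the claim.

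As $\delta\to0$, we have $\mathrm{KL}(\theta_x\Vert q)\to K(x)$.

**Step 3 – Lower Bound on Exploration.** Fix $\varepsilon\in(0,1)$ and put $n_t=(1-\varepsilon)\alpha\log t/K(x)$. We show that
$$
\mathbb P_\theta(N_t(x)\le n_t)\lesssim t^{-\kappa}.\tag{15}
$$
Choose $q$ in Step 2 so that $(1-\varepsilon)\mathrm{KL}(\theta_x\Vert q)<(1-\varepsilon/2)K(x)$. Let $B'\subset O_{\pi'}$ be a closed ball of small radius $\delta_1$ around $\theta'$. Except with probability $O(t^{-\kappa})$,
$$
\Lambda_{\delta_1}\le t^{\varepsilon\alpha/4},\qquad \max_{1\le n\le n_t}n\,\mathrm{KL}(\hat q_{x,n}\Vert q)\le(1-\varepsilon/2)\alpha\log t.
$$
The first bound is Markov's inequality. For the second, use boundedness of $\mathrm{KL}(\cdot\Vert q)$ when $n$ is below a small multiple of $\log t$, and Hoeffding's inequality for larger $n$.

Suppose also that $N_t(x)\le n_t$. By Lemma B.1(ii),
$$
\xi_u(B')\ge t^{-\alpha+\varepsilon\alpha/4-o(1)}\qquad\text{for all }u\le t.
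$$
By the visit bound, the window at $\lfloor t/2\rfloor$ contains $t^{\alpha-o(1)}$ visits to $s$. All but $n_t$ of them deviate from $\pi'$. The sum in Lemma E.1 for $(\pi',B')$ is then at least $t^{\varepsilon\alpha/4-o(1)}$, which has probability $O(t^{-3})$. This proves (15).

**Step 4 – Posterior Concentration.** Fix $x$ and $\varepsilon>0$. Below, $x'$ ranges over all suboptimal pairs. Choose $\delta>0$ such that
$$
K(x',\delta)>0.8K(x')\ \text{ for all }x',\qquad(1+\varepsilon)K(x,\delta)>K(x).
$$
Let $U$ be the set of models whose $\pi$-rows are within $\delta'$ of those of $\theta$. For sufficiently small $\delta'>0$, the compact set
$$
B\doteq\{p\in U:\Delta_\theta(x',p_{x'})\ge\delta\text{ for all }x'\}
$$
lies in $O_\pi$, and
$$
\{\Delta_p(x)=0\}\subset U^c\cup\{\Delta_\theta(x,p_x)\le\delta\}\cup\bigcup_{x'}\{\Delta_\theta(x',p_{x'})\le-\delta'\}.\tag{16}
$$

To verify (16), take $p\in\Theta$ outside its right side. Then $(g_\theta,h_\theta)$ solves the optimality equation of $p$ up to $O(\delta')$, and $\pi$ attains it up to that error. Hence $|g_p-g_\theta|\lesssim\delta'$. The difference $v=h_p-h_\theta$ satisfies $v\ge P_\pi v-O(\delta')$, where $P_\pi$ is the transition matrix of $\pi$ in $p$. Evaluating at a minimizer of $v$ shows that $v$ has span $O(\delta')$. Thus $\Delta_p(x)\ge\delta-O(\delta')>0$.

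Next choose $\varepsilon'>0$ such that, for all $x'$,
$$
(1-\varepsilon')K(x',\delta)>0.8K(x'),\qquad(1-\varepsilon')K(x',-\delta')>K(x').
$$
For a small constant $\eta>0$, let $E_t$ be the event that:

- every suboptimal pair has $N_t(x')\ge(1-\varepsilon')\alpha\log t/K(x')$;
- every optimal pair has at least $\kappa t$ samples at time $t$;
- from these sample sizes onward, every empirical row is within $\eta$ of the true row.

Steps 1 and 3 and Hoeffding's inequality give $\mathbb P_\theta(E_t^c)\lesssim t^{-\kappa}$.

If $\hat q\ge(1-\gamma)\theta_{x'}$ coordinatewise, then $-\sum_y\hat q(y)\log q(y)$ is at least $1-\gamma$ times its value at $\hat q=\theta_{x'}$, for every $q$. Entropy is continuous. So, for small $\eta$, the rates in Lemma B.1(i) for our half-spaces fall short of $K(x',\delta)$ and $K(x',-\delta')$ by an arbitrarily small amount.

On $E_t$, for large $t$ and all $u\in[t,2t)$, it follows that
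$$
\xi_u(U^c)\le e^{-\kappa t},\qquad\xi_u(B^c)\le u^{-0.8\alpha},\qquad\xi_u\{\Delta_\theta(x',p_{x'})\le-\delta'\}\le u^{-\alpha-\kappa}.
$$
Hölder's inequality and Lemma B.1(v) give $\int_{B^c}\Gamma_\pi\,d\xi_u\lesssim u^{-0.792\alpha}$. This implies the first condition in (2). If also $N_u(x)\ge(1+\varepsilon)\alpha\log u/K(x)$, then $\xi_u\{\Delta_\theta(x,p_x)\le\delta\}\le u^{-\alpha-\kappa}$. In that case (16) gives the second condition in (2).

**Step 5 – Upper Bound on Exploration.** By Lemma 4.3 and Step 4, on $E_t$ the pair $x$ is played at a time $u\in[t,2t)$ only if $N_u(x)<(1+\varepsilon)\alpha\log u/K(x)$. Hence
$$
N_n(x)\le\frac{(1+\varepsilon)\alpha\log n}{K(x)}+O(1)+\sum_{j\ge1}\mathbf 1_{E_{2^j}^c}M_{2^{j+1}}.
$$
The last sum is almost surely finite by Borel–Cantelli. Applying Borel–Cantelli to (15) along powers of two, and using that $N_n(x)$ is non-decreasing, gives the matching lower bound. Letting $\varepsilon\to0$ proves (a).

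If $\alpha=1$, then (14) and Hölder's inequality bound the mean of the $j$-th summand by $2^{-\kappa j+o(j)}$. The sum is thus integrable, and $\limsup_n\mathbb E_\theta N_n(x)/\log n\le1/K(x)$. Fatou's lemma gives the matching lower bound. This proves (b).

**Step 6 – Polynomial Regret.** Let $\alpha<1$. Choose $\theta'$ in Step 2 with $\alpha\,\mathrm{KL}(\theta_x\Vert q)/K(x)<\alpha+\varepsilon/2$. Consider the event that, by time $n$, the pair $(s,\pi(s))$ has been played at least $\kappa n$ times and the log-likelihood ratio of $\theta$ to $\theta'$ is at most $(\alpha+\varepsilon/2)\log n$.

By Step 1, part (a) and the law of large numbers, its $\mathbb P_\theta$-probability tends to one. Its $\mathbb P_{\theta'}$-probability is therefore at least $n^{-\alpha-\varepsilon/2}/2$ for large $n$. Since $(s,\pi(s))$ is suboptimal in $\theta'$, this proves the lower bound in (c). ∎

## Appendix F. Proofs of the Negative Results

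### F.1 Bounded Horizons

*Proof of Proposition 4.6.* As in Appendix B.1, we may assume that $f$ has slopes in $[m,L]$. Fix a rule $\pi$. Define $\theta$ so that the next state is uniform and independent of the reward. Rewards are uniform on pairs not used by $\pi$. On pairs used by $\pi$, move mass $1/(2|\mathcal R|)$ from the smallest reward to the largest. This model is regular with optimal rule $\pi$.

For every $p$, the function $(r,s')\mapsto J^\pi_{p,u+1}(s',c+d_ur)$ has oscillation at most $LD_u\lesssim d_u$. Its slope in $r$ is at least $md_u$. So, for $p$ in a small ball $B$ around $\theta$, a one-step deviation from $\pi$ at time $u$ loses at least $\kappa d_u$.

Telescoping gives $J^\pi_{p,t}-J^\rho_{p,t}\ge\kappa\,\mathbb E_p^\rho Z_t$ on $B$. Elsewhere the difference is at least $-O(d_t)$. An optimal policy thus follows $\pi$ whenever $\xi_t(B^c)$ is below a fixed constant.

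Under $\mathbb P_\theta$, on the event that every pair is played infinitely often, $\xi_t(B^c)\to0$ almost surely. Deviations would then stop, so this event is null. Hence there are a pair $x=(s,a)$ and an integer $N$ such that $\mathbb P_\theta(\sup_nN_n(x)\le N)>0$.

Choose a regular model $\theta'$ in which $x$ is optimal and which differs from $\theta$ at most in the reward law of $x$. On $\{N_n(x)\le N\}$, the likelihood ratio of $\theta'$ to $\theta$ is bounded below uniformly in $n$. This event therefore has $\mathbb P_{\theta'}$-probability bounded below. By the visit bound for $s$, the regret in $\theta'$ is linear. ∎

### F.2 Entropic Lock-In

*Proof of Theorem 5.2.* Fix a history of length $t$ in which the arms have had $s_1>s_2$ successes and $n_1,n_2$ failures. We show that pulling arm 2 is strictly suboptimal for all large $T$. Constants in this proof may depend on the history.

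The agent minimizes the *loss* $\mathbb E_p\exp(-\beta\sum_{t\le u<T}d_uR_{u+1})$, integrated against
$$
\varphi(p)=p_1^{s_1}p_2^{s_2}(1-p_1)^{n_1}(1-p_2)^{n_2}.
$$
Put $\omega_u=1-e^{-\beta d_u}$ and $Q=\sum_{t<u<T}\omega_u$. Then $Q$ has order $\log T$. By backward induction, the loss of any policy from time $t+1$ onward is at least
$$
\Phi^*(p)\doteq\prod_{t<u<T}\big(1-\omega_u\max(p_1,p_2)\big).
$$

**Step 1 – Postponing the Experiment.** Let $\rho$ be any policy that begins with arm 2. Let $\rho_0$ be its continuation after a failure, with loss $\Phi_0(p)\in[\Phi^*(p),1]$. The loss of $\rho$ is at least
$$
(1-p_2)\Phi_0+p_2(1-\omega_t)\Phi^*.
$$

Define $\rho'$ as follows. It pulls arm 1, ignores the result, and runs $\rho_0$. At time $v=\lceil Q^{s_1+s_2+4}\rceil$, it inserts one pull of arm 2. After a failure it resumes $\rho_0$. After a success it pulls each arm $\lceil Q^2\rceil$ times, and commits to an arm with the most successes among these pulls. For large $T$, the commitment occurs before $T$.

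Let $\Phi_1(p)$ be the loss on this last branch, counting only rewards after commitment. By the pause bound, the loss of $\rho'$ is at most
$$
(1-\omega_tp_1)(1-p_2)e^{\beta d_v}\Phi_0+p_2\Phi_1.
$$
The loss of $\rho$ therefore exceeds that of $\rho'$ by at least
$$
\omega_tp_1(1-p_2)\Phi^*+(1-\omega_t)p_2\Phi^*-p_2\Phi_1-(e^{\beta d_v}-1).\tag{17}
$$
This expression does not depend on $\rho$.

**Step 2 – Rescaling.** Substitute $p=z/Q$ and write $z^*=\max(z_1,z_2)$. Then $\Phi^*\le e^{-z^*}$ and $\Phi^*\to e^{-z^*}$.

The commitment time is polynomial in $Q$, so the weights $\omega_u$ after it sum to $Q-O(\log Q)$. If $z_1\ne z_2$, the better arm is selected with probability tending to one. Thus $\Phi_1\to e^{-z^*}$. By Chernoff's bound, an arm with $z_i<z^*/2$ is selected with probability at most $2e^{-\kappa Qz^*}$. Hence $\Phi_1\le3e^{-\kappa z^*}$.

Integrate (17) against $\varphi$ and multiply by $Q^{s_1+s_2+3}$. The last term contributes $O(1/Q)$. By dominated convergence, the total tends to
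$$
\omega_t\int_0^\infty\!\!\int_0^\infty(z_1-z_2)\,z_1^{s_1}z_2^{s_2}\,e^{-z^*}\,dz_1\,dz_2.
$$
Symmetrizing in $z_1$ and $z_2$ shows that this is positive, since $s_1>s_2$. So $\rho'$ is strictly better than $\rho$ for all large $T$.

**Step 3 – Passing to the Limit.** By symmetry, a limit-optimal policy always pulls an arm with the most successes. After its first success, it therefore never changes arm.

Some arm $i$ is pulled first with positive probability. Assign it the smaller of the two means. With positive probability, it is pulled first, succeeds at once, and is kept forever. The regret is then linear. ∎
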